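\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Symm}[1]{\mathcal{S}^{#1}}
\newcommand{\copos}[1]{\mathcal{COP}^{#1}}
\newcommand{\Par}[2]{\mathcal{K}_{#1}^{(#2)}}
\DeclareMathOperator\Supp{supp}
\DeclareMathOperator\dist{dist}
\DeclareMathOperator\diag{diag}
\DeclareMathOperator\Real{Re}
\DeclareMathOperator\Imag{Im}

\begin{document}

\title{On semidefinite relaxations of the $6 \times 6$ copositive cone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hildebrand and Afonin found an extreme copositive $6 \times 6$ matrix with unit diagonal outside the Parrilo cone $\Par{6}{1}$. We show that $\Par{6}{1}$ can be replaced in their theorem by an arbitrary semidefinite representable subset of the copositive cone. Consequently, the copositive $n \times n$ matrices with unit diagonal form a semidefinite representable set if and only if $n \leq 5$. For the Parrilo cones every other normalization of the diagonal fails as well: for each $r$ we give an explicit extreme $6 \times 6$ matrix with unit diagonal, no diagonal scaling of which lies in $\Par{6}{r}$. For $n \geq 156$ we show that no semidefinite inner relaxation becomes exact under any scaling rule.
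\end{abstract}

\section{Introduction}

The \emph{copositive cone} $\copos{n}$ consists of the real symmetric $n \times n$ matrices $A$ whose quadratic form $q_A(x) = x^TAx$ is nonnegative on $\mathbb R_+^n$. Linear optimization over this cone covers many hard non-convex problems \cite{Duer10}, so in computations it is replaced by subsets which are accessible to semidefinite programming. The best known of these are the Parrilo cones \cite{Parrilo}
\[ \Par{n}{r} = \Big\{ A \;\Big|\; \Big(\sum_j y_j^2\Big)^r q_A(y_1^2,\dots,y_n^2) \mbox{ is a sum of squares} \Big\}, \qquad r = 0,1,\dots \]
They are examples of \emph{spectrahedral shadows}, i.e., affine images of solution sets of linear matrix inequalities.

Bodirsky, Kummer and Thom \cite{BKT} proved that $\copos{n}$ is not a spectrahedral shadow for $n \geq 5$. For $n = 5$ this obstacle disappears after a normalization. Copositivity is invariant under the \emph{scalings} $A \mapsto DAD$, where $D$ is diagonal and positive definite, and Dickinson, D\"ur, Gijben and Hildebrand \cite{DDGH} showed that every matrix in $\copos{5}$ with unit diagonal lies in $\Par{5}{1}$. Copositivity in order 5 can thus be decided by one scaling and one semidefinite program. We study whether a test of this kind exists in higher orders.

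The known negative results concern the Parrilo cones. Laurent and Vargas \cite{LV} constructed copositive matrices outside all cones $\Par{n}{r}$, with a zero row for $n = 6$ and with unit diagonal for $n \geq 7$; see also \cite{BaekVargas}. No such matrix exists for $n = 5$ \cite{SV}. For $n = 6$ and unit diagonal the strongest result we know of is due to Hildebrand and Afonin \cite{HA}. Starting from the classification in \cite{AHD}, they showed that up to permutations the exceptional extreme matrices of $\copos{6}$ have five \emph{essential} components, numbered 13.1, 13.2, 16, 17 and 19, whose closures contain all others. In component 13.1 they found a matrix with unit diagonal outside $\Par{6}{1}$ \cite[Theorem 4.3]{HA}. This leaves open whether the test can be repaired by a higher level $r$, by another scaling, or by another relaxation.

Our main result is that no relaxation repairs it. Every spectrahedral shadow contained in $\copos{6}$ misses an extreme matrix with unit diagonal in each of the components 17 and 19 (Theorem \ref{th:shadow}). Hence the unit diagonal section of $\copos{n}$ is a spectrahedral shadow exactly for $n \leq 5$ (Corollary \ref{cor:threshold}). The reason is that all scalings of the Horn matrix with small diagonal reappear as Schur complements of $6 \times 6$ matrices with unit diagonal. In Section \ref{sec:boundary} we show that a five-parameter family of these matrices lies in the closure of both components. In Section \ref{sec:shadow} we apply the methods of Scheiderer \cite{Scheiderer} and of \cite{BKT} to this family.

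We then allow arbitrary scalings. In Section \ref{sec:Parrilo} we give, for every $r$, an explicit extreme matrix with unit diagonal which cannot be scaled into $\Par{6}{r}$. The same holds on a neighbourhood of it which meets the components 13.1 and 13.2 (Theorem \ref{th:Parrilo}). In Section \ref{sec:large} both the scaling and the relaxation are arbitrary, and we obtain a negative answer for $n \geq 156$ (Theorem \ref{th:large}). All these results concern a relaxation which is fixed in advance. We do not address \cite[Question 3.5]{LV}, where the level may depend on the matrix.

\subsection{Notations and preliminaries}

We write $\Symm{n}$ for the space of real symmetric $n \times n$ matrices, $A_I$ for the principal submatrix on an index set $I$, $e_j$ for the unit vectors, and $\Delta$ for the standard simplex. Inequalities between vectors are entry-wise. Index sets are abbreviated, so that $123$ stands for $\{1,2,3\}$. A copositive matrix is \emph{extreme} if it generates an extreme ray of $\copos{n}$, and \emph{exceptional} if it is not a sum of a positive semidefinite and a nonnegative matrix.

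A \emph{zero} of $A \in \copos{n}$ is a non-zero vector $u \geq 0$ with $q_A(u) = 0$. It satisfies $Au \geq 0$, and its support $I = \Supp u$ is contained in $J = \{ j \mid (Au)_j = 0 \}$. The zero is \emph{minimal} if no zero has a support strictly contained in $I$. The pairs $(I,J)$ of the minimal zeros form the \emph{extended minimal zero support set} of $A$. The components in \cite{HA} are defined by prescribing this set, and we number them as in \cite[Table 1]{HA}.

The \emph{Horn matrix} $H \in \copos{5}$ \cite{HallNewman} is the matrix of the form
\[ h(z) = (z_1 + \dots + z_5)^2 - 4(z_1z_2 + z_2z_3 + z_3z_4 + z_4z_5 + z_5z_1). \]
With indices modulo 5, its zeros are the non-zero elements of the five cones generated by $e_{j-1} + e_j$ and $e_j + e_{j+1}$, and $H(e_j + e_{j+1}) = 2e_{j+3}$.

We shall verify copositivity by the following observation.

\begin{lemma} \label{lem:reduction}
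Let $A \in \Symm{n}$, and let $u^1,\dots,u^m \geq 0$ be non-zero vectors with $Au^k \geq 0$ and $q_A(u^k) = 0$. If $q_A(x) \geq 0$ for all $x \geq 0$ whose support contains none of the sets $\Supp u^k$, then $A$ is copositive.
\end{lemma}

\begin{proof}
Let $x \geq 0$ with $\Supp u^k \subset \Supp x$, and let $c > 0$ be maximal such that $x' = x - cu^k \geq 0$. Then $q_A(x) = q_A(x') + 2c(x')^TAu^k \geq q_A(x')$, and $x'$ has a smaller support than $x$. The claim follows by induction.
\end{proof}

\section{Common boundary points of the components 17 and 19} \label{sec:boundary}

For $w \in (0,1)^5$ define $G = G(w) \in \Symm{6}$ by
\begin{equation} \label{defG}
q_G(x) = \Big( x_6 + \sum_{j=1}^5 (-1)^j \sqrt{1 - w_j^2}\; x_j \Big)^2 + h(w_1x_1,\dots,w_5x_5).
\end{equation}
This matrix is copositive and has unit diagonal, but it is not extreme. In this section we approximate it by extreme matrices with unit diagonal, provided $w$ lies in
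\[ W = \{ w \in (0,1)^5 \mid w_3 < w_2 < w_1,\ w_3 < w_4 < w_5 \}. \]
Fix $w \in W$ and write $w_j = \sin\alpha_j$ with $0 < \alpha_j < \pi/2$.

\begin{table}[ht] \centering
\begin{tabular}{|c|c|c|c|c|c|c|c|c|}
\hline
$I$ & 123 & 125 & 145 & 345 & 156 & 236 & 346 & 2346 \\
\hline
$G(w)$ & 6 & 6 & 6 & 6 & 24 & 14 & 25 & -- \\
component 17 & $\emptyset$ & $\emptyset$ & $\emptyset$ & $\emptyset$ & $\emptyset$ & 4 & 2 & -- \\
component 19 & $\emptyset$ & $\emptyset$ & 6 & $\emptyset$ & 4 & -- & -- & $\emptyset$ \\
\hline
\end{tabular}
\caption{The sets $J \setminus I$. A dash means that $I$ is not the support of a minimal zero. The last row is entry 19 of \cite[Table 1]{HA}. The middle row becomes entry 17 when the indices $1,\dots,6$ are renamed $1,3,6,4,2,5$.}
\label{tab}
\end{table}

\begin{lemma} \label{lem:zerosG}
The extended minimal zero support set of $G$ is the one given in Table \ref{tab}.
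\end{lemma}

\begin{proof}
A vector $x$ is a zero of $G$ if and only if $z = (w_jx_j)_{j \leq 5}$ is a zero of $H$ and
\[ x_6 = -\sum_{j=1}^5 (-1)^j z_j\cot\alpha_j \geq 0. \]
In this case $(Gx)_6 = 0$ and $(Gx)_j = w_j(Hz)_j$ for $j \leq 5$. The expression for $x_6$ is positive at $z = e_2+e_3,\ e_3+e_4,\ e_5+e_1$, which gives the supports 236, 346, 156. It is negative at $z = e_1+e_2,\ e_4+e_5$. Hence it changes sign inside four of the five cones of zeros of $H$, which gives the supports 123, 125, 145, 345. Every other zero has a support strictly containing one of these seven triples. The sets $J$ follow from $H(e_j + e_{j+1}) = 2e_{j+3}$.
\end{proof}

We now deform $G$, using small parameters $s,t,\eta \geq 0$. On the unit sphere consider the points $p_6 = (0,0,1)$ and
\[ p_j = (\sin\alpha_j\cos\eta_j,\ \sin\alpha_j\sin\eta_j,\ \cos\alpha_j), \qquad \eta_j = (j-3)\eta, \quad j = 2,3,4. \]
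For $j,k \in 2346$ let $d_{jk} = \dist(p_j,p_k)$ be the spherical distance. Put
\begin{gather*}
\theta_1 = \alpha_1, \quad \theta_2 = \alpha_2, \quad \theta_4 = -\alpha_4-s-t, \quad \theta_5 = -\alpha_5-s-t, \quad \theta_6 = -s, \\
\theta_3 = \theta_2 - d_{23}, \qquad \theta_3' = \theta_4 + d_{34}.
\end{gather*}
If $j$ or $k$ belongs to $\{1,5\}$, let $d_{jk} = |\theta_j - \theta_k|$, with the exception $d_{35} = d_{53} = \theta_3' - \theta_5$. Define
\[ A_{jk} = (-1)^{j+k}\cos d_{jk}. \]
The matrix $A$ has unit diagonal and depends continuously on $(s,t,\eta)$. By the addition theorem for the cosine it equals $G$ at $s = t = \eta = 0$. We consider two regimes:
\[ \mbox{\bf Case 17:}\ \ s,t > 0,\ \eta = 0; \qquad\qquad \mbox{\bf Case 19:}\ \ s,\eta > 0,\ t = 0. \]

Call an index set $I$ \emph{aligned} with \emph{positions} $\tau_j$ if $d_{jk} = |\tau_j - \tau_k|$ for all $j,k \in I$. Then $A_I$ is the Gram matrix of the planar vectors $(-1)^je^{i\tau_j}$. The triples 123, 125, 145, 156 are aligned with positions $\theta_j$, and so is 345 with $\theta_3'$ in place of $\theta_3$. If $\eta = 0$, then 2346 is aligned with positions $\alpha_2,\alpha_3,\alpha_4,0$, and hence so are 236 and 346.

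In each of these triples the positions are distinct and differ by less than $\pi$, and the index in the middle position has the opposite parity to the other two. Therefore the kernel of $A_I$ is spanned by a positive vector. We regard it as a vector $u^I \in \Delta$ with support $I$. As the parameters tend to zero, it tends to the corresponding zero of $G$.

Let $I$ be one of these triples, $m \in I$ and $k \notin I$. Suppose that a number $\tau_k$ satisfies $d_{jk} = |\tau_j - \tau_k|$ for both $j \in I \setminus \{m\}$. Since $\sum_{j \in I} (-1)^ju^I_j\cos(\tau_k - \tau_j) = 0$, we get
\begin{equation} \label{defect}
(Au^I)_k = (-1)^{k+m}u^I_m\big( \cos d_{km} - \cos(\tau_k - \tau_m) \big).
\end{equation}

\begin{lemma} \label{lem:copositive}
In both cases, for sufficiently small parameters $A$ is copositive and has the extended minimal zero support set given in Table \ref{tab}.
\end{lemma}

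\begin{proof}
Entries of $Au^I$ which are positive for $A = G$ stay positive. Only the ten entries listed in the row of $G(w)$ in Table \ref{tab} have to be examined.

\emph{Case 17.} Formula \eqref{defect} gives the following values, up to positive factors:
\[ \begin{array}{ll}
(Au^{123})_6,\ (Au^{236})_1: & \cos\alpha_1 - \cos(\alpha_1+s), \\
(Au^{345})_6,\ (Au^{346})_5: & \cos\alpha_5 - \cos(\alpha_5+t), \\
(Au^{125})_6,\ (Au^{156})_2: & \cos\alpha_2 - \cos(\alpha_2+s), \\
(Au^{145})_6,\ (Au^{156})_4: & \cos\alpha_4 - \cos(\alpha_4+t).
\end{array} \]
Here $\{k,m\} = 16, 56, 26, 46$, respectively. All these values are positive. Moreover $(Au^{236})_4 = (Au^{346})_2 = 0$, because 2346 is aligned. The vectors in $\Delta$ whose support contains none of the seven triples form a compact set. On it $q_G$ is positive, and hence so is $q_A$. By Lemma \ref{lem:reduction} the matrix $A$ is copositive, and its minimal zeros in $\Delta$ are the seven vectors $u^I$.

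\emph{Case 19.} The last two lines of the above list remain valid. They give a positive value and zero, respectively.

Prolong the arc from $p_3$ to $p_2$ by the length $d_{12}$, and call the end point $p_1$. Then $\sum_{j \in 123} (-1)^ju_j^{123}p_j = 0$, and therefore
\[ (Au^{123})_6 = u^{123}_1\big( \cos\dist(p_1,p_6) - \cos d_{16} \big). \]
Since $\eta > 0$, the point $p_6$ is not on the great circle through $p_2,p_3$. Hence $\dist(p_1,p_6) < d_{12} + d_{26} = \alpha_1 \leq d_{16}$, and $(Au^{123})_6 > 0$. The same argument with the indices $5,4$ in place of $1,2$ gives $(Au^{345})_6 > 0$.

The submatrix $A_{2346}$ is the Gram matrix of $p_2,-p_3,p_4,p_6$ and has rank 3. Its kernel is given by the vector
\begin{equation} \label{fourzero}
u = \Big( 0,\ \frac1{w_2},\ \frac{2\cos\eta}{w_3},\ \frac1{w_4},\ 0,\ 2\cos\eta\cot\alpha_3 - \cot\alpha_2 - \cot\alpha_4 \Big)^T,
\end{equation}
which is positive on 2346. It tends to the zero of $G$ with $z = (0,1,2,1,0)^T$, so $(Au)_1$ and $(Au)_5$ are positive. All proper principal submatrices of $A_{2346}$ are positive definite.

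Let now $S$ be an index set containing none of 123, 125, 145, 345, 156. If $S$ contains neither 236 nor 346, then $q_A$ is positive on the corresponding face of $\Delta$, as in Case 17. Otherwise $S$ is contained in 2346, 2356 or 1346. The set 2346 has just been treated. In $A_{2356}$ take the Schur complement of the entry $A_{66}$. Its block on 23 is positive definite, and its remaining row is close to $(w_2w_5,w_3w_5,w_5^2)$ and hence positive. So $q_A$ is positive on the face 2356 of $\Delta$. The face 1346 is treated in the same way, with the block on 34 and the row of index 1. Lemma \ref{lem:reduction} yields copositivity, and up to multiples the minimal zeros are $u$ and the five vectors $u^I$.
\end{proof}

Extremality is decided by a linear system, as in \cite{DH}. We solve it by carrying a bilinear form along overlapping supports, in the spirit of \cite{Hcirc}.

\begin{lemma} \label{lem:extreme}
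In both cases, for sufficiently small parameters $A$ is extreme and exceptional.
\end{lemma}

\begin{proof}
If $A = B + B'$ with copositive summands, then every minimal zero $v$ of $A$ is a zero of both, and $(Bv)_j = 0$ whenever $(Av)_j = 0$. We show that every $B \in \Symm{6}$ satisfying these linear equations is a multiple of $A$.

Let $I$ be one of the aligned triples, with positions $\tau_j$. Since $B_I$ annihilates the kernel of $A_I$, it is the matrix of a symmetric bilinear form on the plane, evaluated on the vectors $(-1)^je^{i\tau_j}$. Thus there are $\mu \in \mathbb R$ and $\nu \in \mathbb C$ with
\begin{equation} \label{chart}
B_{jk} = (-1)^{j+k}\big( \mu\cos(\tau_j - \tau_k) + \Real(\nu e^{i(\tau_j+\tau_k)}) \big), \qquad j,k \in I.
\end{equation}
Any two of the three vectors are linearly independent. So two triples which share two indices, with the same positions, have the same pair $(\mu,\nu)$. This applies along the chain 123, 125, 156, 145, 345. After subtracting $\mu A$ from $B$ we may assume that $\mu = 0$, and we have to show that $B = 0$.

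Put $f(\tau) = \Real(\nu e^{2i\tau})$. Then
\[ f(\tau) - f(\tau') = -2\sin(\tau - \tau')\Imag(\nu e^{i(\tau+\tau')}). \]
The two expressions for $B_{33}$ give $f(\theta_3) = f(\theta_3')$, where $\theta_3 - \theta_3'$ is close to $2\alpha_3 \in (0,\pi)$. Hence $\nu = 0$ follows once we find $\tau,\tau'$ with
\begin{equation} \label{second}
f(\tau) = f(\tau'), \qquad 0 < \tau - \tau' < \pi, \qquad 0 < |\theta_3 + \theta_3' - \tau - \tau'| < \pi.
\end{equation}

\emph{Case 17.} The triples 236 and 123 have the same pair $(\mu,\nu)$, so $f(0) = B_{66} = f(-s)$. Since $\theta_3 + \theta_3' = -s-t$, the numbers $\tau = 0$, $\tau' = -s$ satisfy \eqref{second}. Thus $B$ vanishes on six of the triples. It vanishes on 346 too, because it does so on 34. The only entry not covered by these triples is $B_{24}$, and it vanishes by $(Bu^{236})_4 = 0$.

\emph{Case 19.} The equation $(Bu^{156})_4 = 0$ shows that \eqref{chart} also holds for $B_{46}$, with positions $\theta_4,\theta_6$. Note that $\theta_6 - \theta_4 = d_{46}$. Split the zero \eqref{fourzero} as $u = u' + u''$ with supports 23 and 46. Then
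\[ q_B(u') - q_B(u'') = (u'-u'')^TBu = 0. \]
Write $u_3p_3 - u_2p_2 = u_4p_4 + u_6p_6 = \kappa p$ with $\kappa > 0$ and $\|p\| = 1$. The point $p$ lies inside the arc from $p_4$ to $p_6$, and $p_3$ lies inside the arc from $p_2$ to $p$. With
\[ \tau = \theta_3 - \dist(p_3,p), \qquad \tau' = \theta_4 + \dist(p_4,p) \]
we therefore have $u_3e^{i\theta_3} - u_2e^{i\theta_2} = \kappa e^{i\tau}$ and $u_4e^{i\theta_4} + u_6e^{i\theta_6} = \kappa e^{i\tau'}$. By \eqref{chart} we obtain $\kappa^2f(\tau) = q_B(u') = q_B(u'') = \kappa^2f(\tau')$. Further,
\[ \theta_3 + \theta_3' - \tau - \tau' = \dist(p_4,p_3) + \dist(p_3,p) - \dist(p_4,p) > 0, \]
because $p_4$ is not on the great circle through $p_2,p_3,p$. As the parameters tend to zero, $\dist(p,p_6)$ tends to some $\sigma \in (0,\alpha_3)$, and $(\theta_3,\theta_3',\tau,\tau') \to (\alpha_3,-\alpha_3,\sigma,-\sigma)$. So \eqref{second} holds and $\nu = 0$. The entries not yet known to vanish are $B_{24},B_{36},B_{26}$. They vanish by the equations $(Bu)_4 = (Bu)_3 = (Bu)_2 = 0$.

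Finally, an extreme matrix which is not exceptional is nonnegative or has rank 1. Both are excluded by the unit diagonal and $-1 < A_{12} < 0$.
\end{proof}

Letting the parameters tend to zero, we arrive at the following statement.

\begin{corollary} \label{cor:limit}
For every $w \in W$, the matrix $G(w)$ is a limit of exceptional extreme matrices with unit diagonal from component 17, and also of such matrices from component 19. \qed
\end{corollary}

\section{Relation of $\copos{6}$ and its semidefinite relaxations} \label{sec:shadow}

In this section we show that no spectrahedral shadow in $\copos{6}$ contains all matrices $G(w)$, $w \in W$, in its closure. The plan is to make $w$ infinitesimal and to extract from a semidefinite representation a decomposition of the Horn form into squares. The passage from a representation to a sum of squares is due to Scheiderer \cite{Scheiderer}. The use of Hahn series, and of a scaled Horn form evaluated at the reciprocal point, is taken from \cite{BKT}.

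Let $\mathcal P$ be the ring of finite real linear combinations of monomials $z^a = z_1^{a_1} \cdots z_5^{a_5}$ with $a \in \mathbb Q^5$. The following fact is known, see \cite[Example 3.4]{BKT} for a proof and its history.

\begin{lemma} \label{lem:Horn}
The form $h(z)$ is not a sum of squares in $\mathcal P$. \qed
\end{lemma}

Let $\widehat{\mathcal P}$ be the ring of Hahn series $\sum_{\gamma \in \mathbb R} c_\gamma\varepsilon^\gamma$ with well-ordered support and coefficients $c_\gamma \in \mathcal P$. The \emph{valuation} of a series is its least exponent, and $+\infty$ for the zero series. A sum of non-zero squares in $\mathcal P$ is non-zero. Hence the leading coefficient of a non-zero sum of squares in $\widehat{\mathcal P}$ is a sum of squares in $\mathcal P$.

The series with real coefficients form a real closed field $R \subset \widehat{\mathcal P}$, in which $\varepsilon$ is a positive infinitesimal. For a $\mathbb Q$-subspace $\Gamma \subset \mathbb R$, let $R_\Gamma \subset R$ be the subfield of series with exponents in $\Gamma$. For a real semi-algebraic set $K$, let $K(R)$ be the set defined over $R$ by the same formula. By the Tarski principle, a first-order statement with real coefficients holds over $R$ if and only if it holds over $\mathbb R$.

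The factors $c$ and $D$ in the next lemma will be needed only in Section \ref{sec:large}.

\begin{lemma} \label{lem:obstruction}
Let $K \subset \copos{6}$ be a spectrahedral shadow and $\Gamma \subset \mathbb R$ a $\mathbb Q$-subspace. Let $\gamma_1,\dots,\gamma_5 > 0$ be linearly independent over $\mathbb Q$ modulo $\Gamma$, with $\gamma_3$ the largest, and put $w_j = \varepsilon^{\gamma_j}$. Let $A$ be a symmetric matrix over $R$ such that all entries of $A - G(w)$ have valuation greater than $2\gamma_3$. Then $cDAD \notin K(R)$ for every positive $c \in R$ and every diagonal matrix $D$ with positive diagonal entries in $R_\Gamma$.
\end{lemma}

\begin{proof}
We may assume $K \neq \emptyset$ and write $K = \{ \Pi(y) \mid M(y) \succeq 0 \}$ with real affine maps $\Pi,M$. Restrict $y$ to the affine hull of the feasible set, remove the common kernel of the matrices $M(y)$, and append a constant diagonal entry 1. Then the inequality $M(y) \succeq 0$ is strictly feasible. For $x \geq 0$ the affine function $x^T\Pi(y)x$ is nonnegative on the feasible set. By semidefinite duality there is a matrix $Q \succeq 0$ such that
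\begin{equation} \label{dual}
x^T\Pi(Y)x = \langle Q,M(Y) \rangle
\end{equation}
as polynomials in the indeterminates $Y$. By the Tarski principle such a matrix $Q$ over $R$ exists for every nonnegative $x \in R^6$.

Choose a $\mathbb Q$-linear map $\chi: \mathbb R \to \mathbb Q^5$ with $\chi(\Gamma) = 0$ and $\chi(\gamma_j) = e_j$. Then
\[ \iota: R \to \widehat{\mathcal P}, \qquad \sum c_\gamma\varepsilon^\gamma \mapsto \sum c_\gamma z^{\chi(\gamma)}\varepsilon^\gamma \]
is a homomorphism of $\mathbb R$-algebras. It preserves valuations, fixes $R_\Gamma$, and sends $w_j$ to $z_jw_j$. We apply it to vectors and matrices entry-wise. Put
\[ \xi_j = 1/w_j \quad (j \leq 5), \qquad \xi_6 = \xi_1 - \xi_2 + \xi_3 - \xi_4 + \xi_5. \]
The term $\xi_3$ dominates the last sum. Hence all entries of $\xi$ are positive and have valuation at least $-\gamma_3$.

Suppose that $cDAD = \Pi(y)$ with $M(y) = UU^T$ over $R$. Let $Q = VV^T$ satisfy \eqref{dual} for $x = D^{-1}\xi$. Substituting $Y = \iota(y)$ gives
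\[ \iota(c)\,\xi^T\iota(A)\xi = \langle VV^T,\iota(U)\iota(U)^T \rangle. \]
The right-hand side is the sum of the squares of the entries of $V^T\iota(U)$. Multiplying by $\iota(c^{-1/2})^2$, we see that $\xi^T\iota(A)\xi$ is a sum of squares in $\widehat{\mathcal P}$.

On the other hand, \eqref{defG} yields
\[ \xi^T\iota(A)\xi = h(z) + \Big( \sum_{j=1}^5 (-1)^j\xi_j\,\iota\Big(\sqrt{1-w_j^2} - 1\Big) \Big)^2 + \xi^T\iota(A - G(w))\xi. \]
The $j$-th term in the bracket has valuation $-\gamma_j + 2\gamma_j > 0$, and the last summand has positive valuation by assumption. So the leading coefficient of $\xi^T\iota(A)\xi$ is $h(z)$. This contradicts Lemma \ref{lem:Horn}.
\end{proof}

We can now prove the main result.

\begin{theorem} \label{th:shadow}
Let $K \subset \copos{6}$ be an arbitrary spectrahedral shadow. Then each of the essential components 17 and 19 contains an exceptional extreme matrix with unit diagonal which does not belong to $K$.
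\end{theorem}

\begin{proof}
Suppose the claim fails for one of the two components. By Corollary \ref{cor:limit}, for all $w \in W$ and $\rho > 0$ there is then a matrix $A \in K$ whose entries differ from those of $G(w)$ by less than $\rho$. This is a first-order statement, so it holds over $R$. Choose rationally independent numbers $\gamma_3 > \gamma_2 > \gamma_1 > \gamma_4 > \gamma_5 > 0$. Then $w = (\varepsilon^{\gamma_j})_j$ lies in $W(R)$. With $\rho = \varepsilon^{3\gamma_3}$ we obtain a matrix $A \in K(R)$ which contradicts Lemma \ref{lem:obstruction} for $\Gamma = \{0\}$, $c = 1$ and $D$ the identity.
\end{proof}

\begin{corollary} \label{cor:threshold}
The following conditions are equivalent:
\begin{itemize}
\item[(i)] $n \leq 5$;
\item[(ii)] the matrices in $\copos{n}$ with unit diagonal form a spectrahedral shadow;
\item[(iii)] some spectrahedral shadow $K \subset \copos{n}$ contains all extreme matrices of $\copos{n}$ with unit diagonal.
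\end{itemize}
\end{corollary}

\begin{proof}
For $n \leq 5$ the set in (ii) is an affine section of $\Par{n}{1}$ by \cite{DDGH}. So (i) implies (ii), and clearly (ii) implies (iii). By a theorem of Baumert \cite{Baumert}, an extreme copositive form in $m \geq 3$ variables stays extreme when $x_m$ is replaced by $x_m + x_{m+1}$. This substitution preserves the unit diagonal. If (iii) held for some $n \geq 6$, then the projection of $K$ on the leading $6 \times 6$ block would therefore contradict Theorem \ref{th:shadow}.
\end{proof}

\section{Diagonal scalings and the Parrilo cones $\Par{6}{r}$} \label{sec:Parrilo}

In this section we construct explicit matrices which stay outside $\Par{6}{r}$ under every scaling. We first derive an inequality which a sum of squares certificate imposes at a zero. We then exhibit a matrix with two zeros which place incompatible demands on the scaling.

Let $\lambda \in \Delta$ and $\ell(x) = \lambda^Tx$. We say that $A$ has a \emph{certificate of level $r$ and weight $\lambda$} if $\ell^rq_A$ becomes a sum of squares under the substitution $x_j = y_j^2$. By a result of Pe\~na, Vera and Zuluaga (see \cite[Theorem 2.1]{LV}) this is equivalent to a representation
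\begin{equation} \label{certificate}
\ell(x)^rq_A(x) = \sum_S x^S\sum_k g_{S,k}(x)^2, \qquad x^S = \prod_{j \in S}x_j,
\end{equation}
where $S$ runs over index sets and the $g_{S,k}$ are forms of degree $(r+2-|S|)/2$. If $DAD \in \Par{n}{r}$, then $A$ has a certificate of level $r$ whose weight is proportional to the diagonal of $D^{-1}$.

The next lemma plays for all levels the role which the kernel conditions \cite[Lemma 4.1]{HA} and \cite[Lemma 2.5]{LV} play for $r = 1$.

\begin{lemma} \label{lem:derivative}
Let $A \in \copos{n}$ satisfy \eqref{certificate}, and let $u$ be a zero of $A$ with $\ell(u) > 0$. Then there is a linear map $L$ from $\mathbb R^n$ to a Euclidean space such that $\|Lv\|^2 = q_A(v)$ for all $v \in \mathbb R^n$ vanishing outside $\Supp u$, and
\begin{equation} \label{Bernstein}
\|Lv\| \leq \sqrt{q_A(v)} + r\sqrt{\frac{2\,\ell(v)\,u^TAv}{\ell(u)}} \qquad \mbox{for all } v \geq 0.
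\end{equation}
\end{lemma}

\begin{proof}
Normalize $u$ so that $\ell(u) = 1$. Let $F(x)$ be the vector of all polynomials $\sqrt{u^S}\,g_{S,k}(x)$ with $S \subset \Supp u$. By \eqref{certificate} we have $F(u) = 0$. Let $L$ be the derivative of $F$ at $u$. If $v$ vanishes outside $\Supp u$, then $q_A(u + \tau v) = \tau^2q_A(v)$. Comparing the coefficients of $\tau^2$ in \eqref{certificate} at $x = u + \tau v$ gives the first claim.

Let now $v \geq 0$, and choose positive numbers $a,b,c$ with $a^2 > \ell(v)$, $b^2 > 2u^TAv$ and $c^2 > q_A(v)$. For a unit vector $e$ put $f(\tau) = \langle e,F(u + \tau^2v) \rangle/\tau$. This is a polynomial of degree at most $r+1$ with $f'(0) = \langle e,Lv \rangle$. For $x \geq u$ we have $x^S \geq u^S$, and hence $\|F(x)\|^2 \leq \ell(x)^rq_A(x)$. Therefore
\[ |f(\tau)| \leq |E(\tau)| \quad \mbox{for real } \tau, \qquad \mbox{where } E(\tau) = (1 + ia\tau)^r(b + ic\tau). \]

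We conclude by the classical comparison argument of S.~Bernstein. The polynomial $E$ has degree $r+1$, and its roots lie in the open upper half-plane. By the maximum principle $|f/E| \leq 1$ on the closed lower half-plane and at infinity. For complex $\kappa$ with $|\kappa| > 1$, the polynomial $\kappa E - f$ thus has degree $r+1$ and all its roots in the open upper half-plane. By the Gauss--Lucas theorem $\kappa E'(0) \neq f'(0)$. It follows that
\[ |\langle e,Lv \rangle| = |f'(0)| \leq |E'(0)| = c + rab. \]
Taking the supremum over $e$ and the infimum over $a,b,c$ gives \eqref{Bernstein}.
\end{proof}

We use case 13 of the classification \cite{AHD}, as stated in \cite[Section 2]{HA}. With indices modulo 6, let $\phi_j > 0$, $\phi_j + \phi_{j+1} < \pi$ and $\sum_j\phi_j < 2\pi$. Put $\psi_j = \phi_j + \phi_{j+1} + \phi_{j+2}$, and assume $\psi_1 \geq \psi_4$ and $\psi_3 \geq \psi_6$. Consider the symmetric matrix with unit diagonal and
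\[ A_{j,j+1} = -\cos\phi_j, \quad A_{j,j+2} = \cos(\phi_j + \phi_{j+1}), \quad A_{j,j+3} = -\cos\max(\psi_j,\psi_{j+3}). \]
It is an exceptional extreme matrix of $\copos{6}$ if $\sum_j\phi_j \neq \pi$, or if $\psi_j = \psi_{j+3}$ for at least two $j \in \{1,2,3\}$. When $\psi_1 > \psi_4$ and $\psi_3 > \psi_6$, such an extreme matrix lies in component 13.1 if $\psi_2 > \psi_5$, and in component 13.2 if $\psi_2 < \psi_5$.

For $0 < \delta < \pi/4$ choose $\phi = (\delta,\delta,\frac\pi2 - 2\delta,\delta,\delta,\frac\pi2 - 2\delta)$. All $\psi_j$ are then equal, and we obtain the exceptional extreme matrix
\[ A_\delta = \begin{pmatrix}
1 & -\cos\delta & \cos2\delta & 0 & \sin\delta & -\sin2\delta \\
-\cos\delta & 1 & -\cos\delta & \sin\delta & 0 & \sin\delta \\
\cos2\delta & -\cos\delta & 1 & -\sin2\delta & \sin\delta & 0 \\
0 & \sin\delta & -\sin2\delta & 1 & -\cos\delta & \cos2\delta \\
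\sin\delta & 0 & \sin\delta & -\cos\delta & 1 & -\cos\delta \\
-\sin2\delta & \sin\delta & 0 & \cos2\delta & -\cos\delta & 1
\end{pmatrix}. \]

\begin{lemma} \label{lem:level}
If $A_\delta$ has a certificate of level $r$ and any weight $\lambda \in \Delta$, then $(r^2+1)\sin2\delta \geq 1$.
\end{lemma}

\begin{proof}
Write $s = \sin\delta$ and $c = \cos\delta$. The vectors $u = e_1 + 2ce_2 + e_3$ and $u' = e_4 + 2ce_5 + e_6$ are zeros of $A_\delta$, and $A_\delta u = 2se_5$. The permutation $j \mapsto j+3$ preserves $A_\delta$ and exchanges these zeros. We may hence assume $\ell(u) \geq \ell(u')$. Then $\ell(u) > 0$, because $u + u'$ is a positive vector. Let $L$ be the map from Lemma \ref{lem:derivative}.

The vectors $\cos2\delta\,e_2 + ce_3 + se_4$ and $\cos2\delta\,e_2 + ce_1 + se_6$ are zeros of $A_\delta$ and are orthogonal to $A_\delta u$. By \eqref{Bernstein} both lie in the kernel of $L$. Subtracting them gives $sL(e_4 - e_6) = cL(e_1 - e_3)$. Since $\|L(e_1 - e_3)\|^2 = 2 - 2\cos2\delta = 4s^2$, we get $\|L(e_4 - e_6)\| = 2c$.

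Now let $v = e_4 + ce_5$ and $v' = e_6 + ce_5$. The form $q_{A_\delta}$ takes the value $s^2$ on both, and $u^TA_\delta v = u^TA_\delta v' = \sin2\delta$. Moreover $\ell(v) + \ell(v') = \ell(u') \leq \ell(u)$. By \eqref{Bernstein},
\[ 2c = \|Lv - Lv'\| \leq 2s + r\sqrt{2\sin2\delta}\;\frac{\sqrt{\ell(v)} + \sqrt{\ell(v')}}{\sqrt{\ell(u)}} \leq 2s + 2r\sqrt{\sin2\delta}. \]
As $c > s$, this gives $1 - \sin2\delta = (c-s)^2 \leq r^2\sin2\delta$.
\end{proof}

\begin{theorem} \label{th:Parrilo}
Let $r \geq 0$ and $0 < \delta \leq \frac{1}{2(r^2+1)}$. Then $A_\delta$ is an exceptional extreme matrix with unit diagonal, and $DA_\delta D \notin \Par{6}{r}$ for every positive definite diagonal matrix $D$. Moreover, no matrix in some neighbourhood of $A_\delta$ has a scaling in $\Par{6}{r}$. This neighbourhood contains interior points of $\copos{6}$, as well as extreme matrices with unit diagonal from both essential components 13.1 and 13.2.
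\end{theorem}

\begin{proof}
We have $(r^2+1)\sin2\delta < 1$, so by Lemma \ref{lem:level} the matrix $A_\delta$ has no certificate of level $r$. The simplex $\Delta$ is compact, and the cone of sums of squares of a given degree is closed. Hence the matrices having a certificate of level $r$ form a closed set, and its complement is the required neighbourhood. Adding a small positive multiple of the identity to $A_\delta$ gives an interior point of $\copos{6}$. Increasing $\phi_3$ slightly gives an extreme matrix in component 13.1. Increasing $\phi_1,\phi_3,\phi_5$ by the same small amount gives one in component 13.2.
\end{proof}

\section{Diagonal scalings and semidefinite relaxations of $\copos{n}$} \label{sec:large}

In this section the relaxation and the scaling are both arbitrary. Up to a common factor, a scaling has $n-1$ parameters. We place $n$ independent copies of the family $G(w)$ in one $n \times n$ matrix, and show that the scaling cannot remove the obstruction of Lemma \ref{lem:obstruction} from all of them.

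Equip $\mathbb F_5^4$ with a symplectic form. We use the 156 points of the associated projective space as indices, and call the totally isotropic projective lines \emph{blocks}. Every block has 6 points and every point lies in 6 blocks, so there are 156 blocks. Two distinct points lie in exactly one block if they are orthogonal, and in none otherwise. Any set of pairwise orthogonal points spans a totally isotropic subspace and hence lies in one block.

Enumerate the points of each block $b$ and choose vectors $w^b \in (0,1)^5$. Define $A \in \Symm{156}$ by
\begin{equation} \label{glued}
A_b = G(w^b) \ \mbox{ for every block } b, \qquad A_{jk} = 1 \ \mbox{ if $j,k$ are not orthogonal}.
\end{equation}
The next lemma is an instance of the copositive completion theorem of \cite{HJR}.

\begin{lemma} \label{lem:glued}
The matrix \eqref{glued} is copositive and has unit diagonal.
\end{lemma}

\begin{proof}
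The diagonal entries are those of the matrices $G(w^b)$. Let $x$ be a minimizer of $q_A$ on $\Delta$ with minimal support. If $j,k \in \Supp x$ are not orthogonal, then $q_A(e_j - e_k) = 0$. So $q_A$ is affine in the direction $e_j - e_k$, and the support can be reduced without increasing the value. Hence $\Supp x$ lies in a block, and $q_A(x) \geq 0$.
\end{proof}

We also use Kaplansky's embedding theorem \cite{Kaplansky} in the following form. Let $F$ be a real closed field with $\mathbb R \subset F \subset R$, and let $\Gamma$ be the group of valuations of its non-zero elements. Then there is a homomorphism of $\mathbb R$-algebras $\rho: F \to R_\Gamma$ which preserves valuations. It also preserves signs, because positive elements of $F$ are squares.

\begin{theorem} \label{th:large}
Let $n \geq 156$ and let $K \subset \copos{n}$ be a spectrahedral shadow. Then there is a matrix $A \in \copos{n}$ with unit diagonal such that $DAD \notin K$ for every positive definite diagonal matrix $D$.
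\end{theorem}

\begin{proof}
It suffices to treat $n = 156$. For larger $n$ one applies this case to the projection of $K$ on a principal submatrix, and takes the direct sum of the resulting matrix with an identity matrix.

Suppose that every matrix \eqref{glued} has a scaling in $K$. Then the same holds over $R$. Choose $5 \cdot 156$ rationally independent positive numbers $\gamma^b_j$ such that $\gamma^b_3$ is the largest within each block, and put $w^b_j = \varepsilon^{\gamma^b_j}$. We obtain positive elements $c,d_2,\dots,d_{156} \in R$ such that $cDAD \in K(R)$ for $D = \diag(1,d_2,\dots,d_{156})$.

Let $F$ be the real closure of $\mathbb R(d_2,\dots,d_{156})$ in $R$, and let $\Gamma$ and $\rho$ be as above. Elements with rationally independent valuations are algebraically independent over $\mathbb R$. Hence $\dim_{\mathbb Q}\Gamma \leq 155$. The sum of the 156 spaces $\sum_j\mathbb Q\gamma^b_j$ is direct, so one of them intersects $\Gamma$ trivially. Fix the corresponding block $b$. Let $d \in F^6$ be the diagonal of $D_b$, and let $K_b \subset \copos{6}$ be the projection of $K$ on this block, which is again a spectrahedral shadow. The pair $(d,w^b)$ satisfies the real semi-algebraic condition
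\begin{equation} \label{condition}
\exists\, c > 0: \quad c\,\diag(d)\,G(w^b)\diag(d) \in K_b(R).
\end{equation}

Consider any real polynomial $P$, and expand $P(d,w^b) = \sum_\beta P_\beta(d)(w^b)^\beta$. The non-zero terms have distinct valuations, because the $\gamma^b_j$ are independent modulo $\Gamma$. So the sign of the sum is determined by the signs and valuations of the elements $P_\beta(d) \in F$, and these are preserved by $\rho$. Thus every real polynomial has the same sign at $(d,w^b)$ and at $(\rho(d),w^b)$. By quantifier elimination $(\rho(d),w^b)$ satisfies \eqref{condition} as well. Since the entries of $\rho(d)$ are positive and lie in $R_\Gamma$, this contradicts Lemma \ref{lem:obstruction}. Hence some real matrix \eqref{glued} has no scaling in $K$, and Lemma \ref{lem:glued} completes the proof.
\end{proof}

The conclusion of Theorem \ref{th:large} is false for $n \leq 5$ by \cite{DDGH}, and we do not know the least $n$ for which it holds. We also leave open whether Theorem \ref{th:shadow} extends to the components 13.1, 13.2 and 16, and whether the matrices with unit diagonal in component 16 lie in a single cone $\Par{6}{r}$. For the other four essential components the latter is excluded by Theorems \ref{th:shadow} and \ref{th:Parrilo}.

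\end{document}
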